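\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\CP}{{\rm CP}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
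\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{center}
{\large On the ${\rm Q}$-orthants of a Tensor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Changing the signs of some coordinates turns a tensor $\A$ of order $m$ and dimension $n$ into one of its reflections, one for each orthant of $\R^n$. In this paper, we ask which reflections can be ${\rm Q}$-tensors. For odd $m$, we prove that at least one reflection is a ${\rm Q}$-tensor if $\A$ is non-degenerate, and also if $\A$ is a sum of any number of generic rank one symmetric tensors. No positivity is assumed. This follows from a formula, valid in every order, for the sum of the complementarity degrees of the reflections. We then show that there is no further restriction when the order is large. For $n\ge3$, every nonempty family of orthants is exactly the family of ${\rm Q}$-orthants of a non-degenerate symmetric tensor of odd order. In even order, the families that occur are those closed under negation. The question is suggested by the work of Sharma and Palpandi \cite{SP} on rank one symmetric tensors.
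\end{abstract}

\section{Introduction}
Let ${\bf A}$ be a real square matrix of order $n$ and let $\bq\in\R^n$. The linear complementarity problem \cite{CPS} asks for a vector $\bu$ with
$$\bu\ge\bzero,\quad {\bf A}\bu+\bq\ge\bzero\quad\text{and}\quad \bu^T({\bf A}\bu+\bq)=0.$$
Replacing ${\bf A}\bu$ by $\A\bu^{m-1}$, where $\A$ is a tensor of order $m$ and dimension $n$, gives the tensor complementarity problem ${\rm TCP}(\A,\bq)$. Following Song and Qi \cite{SQ}, $\A$ is a ${\rm Q}$-tensor if this problem is solvable for every $\bq$, and an ${\rm R}_0$-tensor if ${\rm TCP}(\A,\bzero)$ has no non-zero solution. The standard sufficient conditions for the ${\rm Q}$-property involve some form of positivity or regularity \cite{HSW,SQ}. More generally, Gowda \cite{Gowda} proved that an ${\rm R}_0$-tensor of non-zero degree is a ${\rm Q}$-tensor.

Sharma and Palpandi \cite{SP} showed that a rank one symmetric tensor $[\bw]^{\otimes m}$ is a ${\rm Q}$-tensor exactly when it is positive. Suppose that $m$ is odd and that no component of $\bw$ vanishes. Their result then says that precisely one way of changing the signs of the coordinates produces a ${\rm Q}$-tensor. A sign change is also needed in the implication from ${\rm R}_0$ to ${\rm Q}$ stated in \cite[Theorem 3]{SP}: if $m$ is odd and $\bw<\bzero$, then $[\bw]^{\otimes m}$ is ${\rm R}_0$, but it becomes ${\rm Q}$ only after all the signs are changed. This leads to the following question, which we have not found in the literature.
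\begin{quote}
Can a tensor of higher rank be made a ${\rm Q}$-tensor by changing the signs of some coordinates? Which sets of sign changes can be the successful ones?
\end{quote}
In higher rank, sign changes usually cannot make a tensor positive or even copositive. For matrices the first answer is no, as $-{\bf I}$ shows.

We prove that the answer is yes in odd order, under a non-degeneracy condition that holds for generic tensors and for symmetric tensors with any number of generic generators (Theorem \ref{odd} and Proposition \ref{generic}). In particular, a tensor of odd order that is ${\rm R}_0$ on every orthant is ${\rm Q}$ on some orthant. We do not compute the degree on any single orthant. Instead we compute the sum of these degrees (Theorem \ref{sum}) and find that it is odd. We then answer the second question for non-degenerate symmetric tensors of dimension $n\ge3$ and large order (Theorem \ref{main}).

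The passage from a non-zero degree to solvability follows \cite{CPS,Gowda}, and the map we use is a variant of Robinson's normal map \cite{Robinson}. Theorem \ref{sum} is a nonlinear version of Zaslavsky's formula \cite{Z} for the number of chambers of a hyperplane arrangement. Its proof adapts the idea of projecting one generic point onto all the chambers, which appears in \cite{Kab,KS,LP}. The construction for Theorem \ref{main} is modelled on the cancellation of critical points in Morse theory.

Section 2 fixes the notation and states the results we quote. The existence of a ${\rm Q}$-orthant is proved in Subsection 3.1, and the possible families of ${\rm Q}$-orthants are found in Subsection 3.2. Section 4 contains some closing remarks.

\section{Preliminaries}
Throughout, $m\ge2$ and $[n]=\{1,\dots,n\}$. The vector of ones is $\be$, and $\be^{(i)}$ is the $i$-th unit vector. The set of real tensors of order $m$ and dimension $n$ is ${\rm T}(m,n)$, and ${\rm S}(m,n)$ is the subset of symmetric ones. For $\A=(a_{i_1\dots i_m})$ we write $F(\bu)=\A\bu^{m-1}$, that is,
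$$F_i(\bu)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m},$$
and $\A\bu^m=\bu^TF(\bu)$. Every form of degree $m$ equals $\A\bu^m$ for a unique $\A\in{\rm S}(m,n)$, and its gradient is $mF(\bu)$. The tensor $[\bw]^{\otimes m}$ with generator $\bw$ corresponds to the form $(\bw^T\bu)^m$.

For $\sigma\in\{\pm1\}^n$, let $O_\sigma=\{\bu:\sigma_iu_i\ge0\text{ for all }i\}$, and let ${\bf D}_\sigma$ be the diagonal matrix with diagonal $\sigma$.

\begin{definition}
The \emph{reflection} $\A^\sigma$ of $\A$ has entries $\sigma_{i_1}\cdots\sigma_{i_m}a_{i_1\dots i_m}$. We call $O_\sigma$ a \emph{${\rm Q}$-orthant} of $\A$ if $\A^\sigma$ is a ${\rm Q}$-tensor. The set of these $\sigma$ is denoted by $\Q(\A)$.
\end{definition}

The vector ${\bf D}_\sigma\bu$ solves ${\rm TCP}(\A^\sigma,{\bf D}_\sigma\bq)$ if and only if $\bu$ solves
$$\CP_\sigma(\A,\bq):\qquad \bu\in O_\sigma,\quad F(\bu)+\bq\in O_\sigma,\quad \bu^T(F(\bu)+\bq)=0.$$
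Thus $\sigma\in\Q(\A)$ means that $\CP_\sigma(\A,\bq)$ is solvable for all $\bq$. By homogeneity it suffices to consider unit vectors $\bq$. If $m$ is even, then $\A^{-\sigma}=\A^\sigma$, and so $\Q(\A)=-\Q(\A)$.

\begin{definition}\label{nd}
Let $Z(\A)=\{\bu\in\R^n:u_iF_i(\bu)=0\text{ for all }i\}$. A tensor $\A\in{\rm T}(m,n)$ is
\begin{enumerate}
\item[(i)] \emph{non-degenerate} \cite{PS}, if $Z(\A)=\{\bzero\}$. Equivalently, all its reflections are ${\rm R}_0$-tensors.
\item[(ii)] \emph{essentially non-degenerate}, if there is a subspace $V\subseteq\R^n$, with orthogonal projection $\bP$, such that $F(\bu)=\bP F(\bP\bu)$ for all $\bu$, $Z(\A)\subseteq V^\perp$, and $\bg_i:=\bP\be^{(i)}\ne\bzero$ for all $i$.
\end{enumerate}
\end{definition}
The case $V=\R^n$ of (ii) is (i). We need (ii) because a symmetric tensor with fewer than $n$ generators is never non-degenerate.

\begin{theorem}[{\cite[Corollary 7.2]{Gowda}}]\label{cop}
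If $\A\bu^m>0$ for all non-zero $\bu\ge\bzero$, then $\A$ is a ${\rm Q}$-tensor.
\end{theorem}

\subsection{Degrees and arrangements}
A proper continuous map $H$ of a Euclidean space into itself has a Brouwer degree $\deg H$. It is invariant under proper homotopies, and $H$ is onto if $\deg H\ne0$. If $H$ is smooth with non-zero Jacobian near every preimage of some point, then $\deg H$ is the sum of the signs of these Jacobians. The map of the zero space has degree $1$. We refer to \cite[Chapter 2]{FP} for degree theory.

Let $\bg_1,\dots,\bg_n$ be non-zero vectors. Let $\cL$ be the lattice of subspaces spanned by subsets of them, including $\{\bzero\}$. For $L\in\cL$, let $\beta(L)$ be the absolute value of the M\"obius function of $\cL$ between $\{\bzero\}$ and $L$. In particular, $\beta(\{\bzero\})=1$. The hyperplanes $\bg_i^\perp\cap L$ with $\bg_i\in L$ divide $L$ into closed full-dimensional cones, which we call the chambers of $L$.

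\begin{theorem}[{\cite{GZ}; see \cite[Proposition 2.1]{Kab}}]\label{GZ}
Let $L\in\cL$, and let $\by\in L$ lie in no smaller member of $\cL$. Then the function $\bx\mapsto\by^T\bx$ is non-negative on exactly $\beta(L)$ chambers of $L$.
\end{theorem}

\section{Main Results}
\subsection{Existence of a ${\rm Q}$-orthant}
We begin with three examples. The first two use the following observation.

\begin{lemma}\label{factor}
Let $\A$ be symmetric with $\A\bu^m=(\bs^T\bu)h(\bu)$, where the form $h$ is non-negative on $O_\sigma$. If $\bs\notin O_\sigma$, then $\sigma\notin\Q(\A)$.
\end{lemma}
\begin{proof}
A solution $\bu$ of $\CP_\sigma(\A,\bs)$ satisfies $(\bs^T\bu)(h(\bu)+1)=0$, so $\bs^T\bu=0$. Then $F(\bu)+\bs=(1+h(\bu)/m)\bs\notin O_\sigma$, a contradiction.
\end{proof}

\begin{example}\label{ex1}
Let $m$ be odd and $\A=[\bx]^{\otimes m}+[\by]^{\otimes m}$, where $\bx+\by$ has no zero component. We allow $\by=\bzero$. The binary form $(a^m+b^m)/(a+b)$ is positive definite. By Lemma \ref{factor} and Theorem \ref{cop}, the orthant containing $\bx+\by$ is the unique ${\rm Q}$-orthant.
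\end{example}

The next example shows that some non-degeneracy is needed, and that the ${\rm Q}$-orthant need not be the one that makes the diagonal positive.

\begin{example}
For $t\ge0$, define $\A\in{\rm S}(3,2)$ by
$$\A\bu^3=(u_1+u_2)(u_1^2-tu_1u_2+u_2^2).$$
Lemma \ref{factor} excludes $\pm(1,-1)$ from $\Q(\A)$ for all $t$, and excludes $-\be$ for $t\le2$. For $t<2$, Theorem \ref{cop} gives $\Q(\A)=\{\be\}$. For $t\ge2$ and $0\le u_1\le u_2$ we have
$$3F_1(\bu)=3u_1^2-(t-1)(2u_1u_2+u_2^2)\le0.$$
Likewise $F_2(\bu)\le0$ if $0\le u_2\le u_1$. So ${\rm TCP}(\A,-\be)$ has no solution, and $\be\notin\Q(\A)$. Thus $\Q(\A)=\emptyset$ for $t=2$. For $t>2$, the form has three distinct real factors and the diagonal entries are non-zero, so $\A$ is non-degenerate. Theorem \ref{odd} below then gives $\Q(\A)=\{-\be\}$. The only reflection that is a ${\rm Q}$-tensor has a negative diagonal.
\end{example}

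In low rank, symmetry is needed as well.

\begin{example}
Let $\A=\be\otimes\be\otimes(1,-1)\in{\rm T}(3,2)$, so that $F(\bu)=(u_1^2-u_2^2)\be$. For $\sigma=\be$ and $\bq=(0,-1)$, feasibility gives $u_1^2-u_2^2\ge1$. Complementarity then gives $u_1=0$, which is impossible. The case $\sigma=-\be$, $\bq=(1,0)$ is similar. For the other two $\sigma$, the vector $\bq=-\sigma$ is infeasible. Hence $\Q(\A)=\emptyset$. The same argument applies after a small perturbation of the three factors.
\end{example}

Let $\A$ now be essentially non-degenerate, with $V$, $\bP$ and $\bg_i$ as in Definition \ref{nd}. Note that $\bg_i^T\bx=x_i$ for $\bx\in V$. For every $I\subseteq[n]$,
\begin{equation}\label{key}
\by\in\spa\{\bg_i:i\in I\}\ \text{ and }\ F_i(\by)=0\text{ for all }i\in I\quad\Longrightarrow\quad\by=\bzero.
\end{equation}
Indeed, $\by=\bP\bu$ with $\bu$ supported on $I$. As $F(\bu)=F(\by)$, we get $\bu\in Z(\A)\subseteq V^\perp$.

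For $L\in\cL$, let $\bP_L$ be the orthogonal projection onto $L$, and define $F_L:L\to L$ by $F_L(\by)=\bP_LF(\by)$. By \eqref{key}, this homogeneous map vanishes only at $\bzero$, so it is proper. Put
$$\Theta=\{\sigma:V\cap\inte O_\sigma\ne\emptyset\}.$$
Only these sign vectors can belong to $\Q(\A)$. For if $\sigma\notin\Theta$, Gordan's theorem gives a non-zero $\bz\in V^\perp\cap O_\sigma$, and $\bz^T(F(\bu)-\bz)<0$ shows that $\CP_\sigma(\A,-\bz)$ is infeasible.

Let $\sigma\in\Theta$. For each $\bq\in\R^n$, the inequalities defining the polyhedron $\{\bx\in V:\bx+\bq\in O_\sigma\}$ are strictly feasible. Hence its nearest point $\bx$ to a given $\bz\in V$ depends continuously on $(\bq,\bz)$. Writing $\by=\bx-\bz$, this point of the polyhedron is characterized by
\begin{equation}\label{kkt}
\by\in\cone\{\sigma_i\bg_i:x_i+q_i=0\}.
\end{equation}
Define $H^\sigma_\bq:V\to V$ by $H^\sigma_\bq(\bz)=\bx-F(\by)$.

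\begin{lemma}\label{degree}
For $\sigma\in\Theta$, the maps $H^\sigma_\bq$ are proper, and their degree $d(\sigma)$ does not depend on $\bq$. If $d(\sigma)\ne0$, then $\sigma\in\Q(\A)$.
\end{lemma}
\begin{proof}
Suppose that $\bq^k$ and $\bb^k=H^\sigma_{\bq^k}(\bz^k)$ are bounded while $\|\bz^k\|\to\infty$. Since $\bz^k=\bb^k+F(\by^k)-\by^k$, we have $\|\by^k\|\to\infty$. Pass to a subsequence on which $I=\{i:x^k_i+q^k_i=0\}$ is constant and $\by^k/\|\by^k\|\to\by$. By \eqref{kkt}, $\by\in\spa\{\bg_i:i\in I\}$. For $i\in I$, the numbers $F_i(\by^k)=-q_i^k-b_i^k$ are bounded, so $F_i(\by)=0$. This contradicts \eqref{key}. Thus $H^\sigma_{t\bq}$, $0\le t\le1$, is a proper homotopy, which proves the first assertion.

If $d(\sigma)\ne0$, then every $H^\sigma_\bq$ has a zero. At this zero, \eqref{kkt} gives $\by=\bP\bu$ with $\bu\in O_\sigma$ and $\bu^T(\bx+\bq)=0$. Since $\bx=F(\by)=F(\bu)$, the vector $\bu$ solves $\CP_\sigma(\A,\bq)$.
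\end{proof}

We now compute the sum of these degrees.

\begin{theorem}\label{sum}
If $\A\in{\rm T}(m,n)$ is essentially non-degenerate, then
$$\sum_{\sigma\in\Theta}d(\sigma)=\sum_{L\in\cL}\beta(L)\deg F_L.$$
\end{theorem}
\begin{proof}
By Sard's theorem and a dimension count, we can choose $\bb\in V$ such that, for every non-zero $L\in\cL$,
\begin{enumerate}
\item[(a)] $-\bP_L\bb$ is a regular value of $F_L$;
\item[(b)] $-\bP_L\bb\notin\bP_LF(L')$ for every $L'\in\cL$ with $L'\subsetneq L$.
\end{enumerate}
Let $Y_L=\{\by\in L:F_L(\by)=-\bP_L\bb\}$. This set is finite, and
\begin{equation}\label{degL}
\deg F_L=\sum_{\by\in Y_L}\sgn\det F_L'(\by),
\end{equation}
where an empty determinant is $1$.

Let $\by\in Y_L$ and put $\bx=\bb+F(\by)\in V\cap L^\perp$. By (b), $\by$ lies in no smaller member of $\cL$. Moreover, $x_i=0$ if and only if $\bg_i\in L$. Indeed, if $x_i=0$ and $\bg_i\notin L$, then $\bx$ is orthogonal to $L+\R\bg_i$, contrary to (b) for the pair $L\subsetneq L+\R\bg_i$. Call $\sigma\in\Theta$ \emph{compatible} with $(L,\by)$ if
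$$\sigma_i=\sgn x_i\ \text{ whenever }\bg_i\notin L,\qquad\text{and}\qquad \by\in\cone\{\sigma_i\bg_i:\bg_i\in L\}.$$
We count the compatible triples $(\sigma,L,\by)$, with signs, in two ways.

First fix $\sigma$. If $(L,\by)$ is compatible with it, then \eqref{kkt} shows that $\bx$ is the nearest point of $V\cap O_\sigma$ to $\bz=\bx-\by$. So $H^\sigma_\bzero(\bz)=\bb$. Conversely, let $H^\sigma_\bzero(\bz)=\bb$, with nearest point $\bx$ and $\by=\bx-\bz$. Put $L=\spa\{\bg_i:x_i=0\}$. Then $\bx\perp L$ and $\by\in Y_L$, and $\sigma$ is compatible with $(L,\by)$. These constructions are inverse to each other.

For a compatible pair, $\by$ is interior to $\cone\{\sigma_i\bg_i:\bg_i\in L\}$ in $L$, because the proper faces of this cone span smaller members of $\cL$. Therefore
$$H^\sigma_\bzero(\bx'-\by')=\bx'-F(\by')$$
for all $\bx'\in V\cap L^\perp$ near $\bx$ and all $\by'\in L$ near $\by$. In the coordinates $(\bx',-\by')$, the derivative at $\bz$ is block triangular with diagonal blocks ${\bf I}$ and $F_L'(\by)$. Hence $d(\sigma)$ is the sum of $\sgn\det F'_L(\by)$ over the pairs compatible with $\sigma$.

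Now fix $(L,\by)$, and let $\sigma_i=\sgn x_i$ for $\bg_i\notin L$. Then $\sigma\in\Theta$ if and only if its remaining signs are those of a chamber of $L$. For one direction, project a point of $V\cap\inte O_\sigma$ onto $L$. For the other, add to $\bx$ a small interior point of the chamber. By Farkas' lemma, $\by\in\cone\{\sigma_i\bg_i:\bg_i\in L\}$ means that the linear function given by $\by$ is non-negative on this chamber. So, by Theorem \ref{GZ}, exactly $\beta(L)$ sign vectors are compatible with $(L,\by)$. Summing and using \eqref{degL} completes the proof.
\end{proof}

\begin{rem}
If $\A$ is the matrix $\bP$, then all the degrees equal $1$, and we recover Zaslavsky's formula $|\Theta|=\sum_L\beta(L)$. For a matrix ${\bf A}$ with non-zero principal minors, the right-hand side is $\sum_{I\subseteq[n]}\sgn\det{\bf A}_{II}$. If this sum is non-zero, then some ${\bf D}_\sigma{\bf A}{\bf D}_\sigma$ is a ${\rm Q}$-matrix.
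\end{rem}

\begin{theorem}\label{odd}
Let $m$ be odd, and let $\A\in{\rm T}(m,n)$ be essentially non-degenerate. Then $d(\sigma)$ is odd for an odd number of $\sigma\in\Theta$. In particular, some reflection of $\A$ is a ${\rm Q}$-tensor.
\end{theorem}
\begin{proof}
As $F(-\by)=F(\by)$, each set $Y_L$ in \eqref{degL} is closed under negation. For $L\ne\{\bzero\}$ it does not contain $\bzero$, so $\deg F_L$ is even. The zero subspace contributes $1$. Thus the sum in Theorem \ref{sum} is odd, and Lemma \ref{degree} applies.
\end{proof}

The hypothesis holds generically, whatever the number of generators.

\begin{proposition}\label{generic}
Let $r\ge1$, and let $\mu_1,\dots,\mu_r$ be non-zero scalars. For every ${\bf W}=[\bw^{(1)}\ \cdots\ \bw^{(r)}]$ outside a proper algebraic subset of $\R^{n\times r}$, the tensor $\A=\sum_j\mu_j[\bw^{(j)}]^{\otimes m}$ is essentially non-degenerate.
\end{proposition}
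\begin{proof}
Put $k=\min\{r,n\}$. For $1\le|I|\le k$, restrict the forms $F_i$, $i\in I$, to the vectors supported on $I$. Their resultant is a polynomial in ${\bf W}$ that vanishes exactly when they have a common non-trivial complex zero. It is not the zero polynomial, as we see by taking the $\be^{(i)}$, $i\in I$, as generators and setting the other generators to zero. Assume that all these resultants and all $k\times k$ minors of ${\bf W}$ are non-zero.

Let $V$ be the column space of ${\bf W}$. From
$$F(\bu)=\sum_j\mu_j\big((\bw^{(j)})^T\bu\big)^{m-1}\bw^{(j)}$$
we get $F(\bu)=\bP F(\bP\bu)$. The $\bg_i$ have the same linear relations as the rows of ${\bf W}$, so any $k$ of them form a basis of $V$. Let $\bzero\ne\bu\in Z(\A)$ have support $I$. The resultants force $|I|>k$, so $r=k<n$. As $F(\bu)\in V$ is orthogonal to $\bg_i$ for all $i\in I$, it is zero. The generators are linearly independent, and therefore $\bu\in V^\perp$.
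\end{proof}

\begin{corollary}
Let $m$ be odd and let $\bw^{(1)},\dots,\bw^{(r)}$ be independent standard Gaussian vectors in $\R^n$. Then $\sum_j[\bw^{(j)}]^{\otimes m}$ almost surely has a ${\rm Q}$-orthant. It is itself a ${\rm Q}$-tensor with probability at least $2^{-n}$, and equality holds for $r\le2$.
\end{corollary}
\begin{proof}
The $2^n$ reflections have the same distribution. Apply Theorem \ref{odd}, Proposition \ref{generic} and Example \ref{ex1}.
\end{proof}

\subsection{Symmetric tensors with prescribed ${\rm Q}$-orthants}
In this subsection $n\ge3$. We construct a function on the unit sphere $\Sp\subset\R^n$ and approximate it by forms of large degree. From now on, $\nabla$ is the gradient on $\Sp$. For $\bv\in\Sp$, we write $\langle\bq\rangle_\bv=\bq-(\bq^T\bv)\bv$ for the tangential part of $\bq$.

Let $\varphi$ be an odd or even $C^1$ function on $\Sp$. It is a $C^1$ limit of polynomials of the same parity. Multiplying homogeneous parts by powers of $\|\bu\|^2$ does not change a polynomial on $\Sp$. So, for $m$ of the parity of $\varphi$, we can choose $\A_m\in{\rm S}(m,n)$ such that $\psi_m(\bv)=\A_m\bv^m$ tends to $\varphi$ in $C^1(\Sp)$ as $m\to\infty$. For $\rho>0$ and $\bv\in\Sp$,
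\begin{equation}\label{polar}
\A_m(\rho\bv)^{m-1}=\rho^{m-1}\Big(\psi_m(\bv)\bv+\frac1m\nabla\psi_m(\bv)\Big).
\end{equation}

A \emph{cap} with centre $\bc\in\Sp$ is a set $B=\{\bv\in\Sp:h(\bv)\ge0\}$, where $h(\bv)=\bc^T\bv-\gamma$ and $0<\gamma<1$. Each $\bq\in\Sp\setminus(B\cup\{-\bc\})$ has a unique nearest point $\pi_B(\bq)$ in $B$, namely the point where the shortest arc from $\bc$ to $\bq$ leaves $B$. We say that $B$ \emph{serves} a compact set $\Gamma\subseteq\Sp\setminus(B\cup\{-\bc\})$ if $\varphi=Kh$ in a neighbourhood of $\pi_B(\Gamma)$, for some constant $K>0$.

\begin{lemma}\label{transfer}
Each of the following conclusions holds for all sufficiently large $m$.
\begin{enumerate}
\item[(i)] If every zero $\bv$ of $\varphi$ has $v_i(\nabla\varphi(\bv))_i\ne0$ for some $i$, then $\A_m$ is non-degenerate.
\item[(ii)] Let $\bp\in\Sp\cap\inte O_\sigma$ and $\varphi(\bp)<0$. Suppose that $\nabla\varphi(\bv)-\kappa\langle\bp\rangle_\bv\notin O_\sigma$ for every zero $\bv\in O_\sigma$ of $\varphi$ and every $\kappa\ge0$. Then $\CP_\sigma(\A_m,-\bp)$ has no solution.
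\item[(iii)] If a cap $B\subset\inte O_\sigma$ serves $\Gamma$, then for every $\bq\in\Gamma$ the equation $\A_m\bu^{m-1}+\bq=\bzero$ has a solution in $O_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each part we assume that the conclusion fails for infinitely many $m$, and we pass to subsequences as needed.

(i): Take $\bv_m\in Z(\A_m)\cap\Sp$. Summing the defining equations gives $\psi_m(\bv_m)=0$. By \eqref{polar}, $(\bv_m)_i(\nabla\psi_m(\bv_m))_i=0$ for all $i$. A limit of the $\bv_m$ contradicts the hypothesis.

(ii): Since $-\bp\notin O_\sigma$, a solution has the form $\rho_m\bv_m$ with $\rho_m>0$ and $\bv_m\in\Sp\cap O_\sigma$. Let $\bv_m\to\bv$ and put $\nu_m=\rho_m^{m-1}/m$. By \eqref{polar}, complementarity and feasibility give
$$\psi_m(\bv_m)=\frac{\bp^T\bv_m}{m\nu_m}>0,\qquad \nu_m\nabla\psi_m(\bv_m)-\langle\bp\rangle_{\bv_m}\in O_\sigma.$$
If $\nu_m\to0$, then $-\langle\bp\rangle_\bv\in O_\sigma$. The inner product with $\bp$ gives $(\bp^T\bv)^2\ge1$, so $\bv=\bp$. This is impossible, as $\varphi(\bv)\ge0$. We may therefore assume that $1/\nu_m\to\kappa<\infty$. Then $\varphi(\bv)=0$ and $\nabla\varphi(\bv)-\kappa\langle\bp\rangle_\bv\in O_\sigma$, a contradiction.

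(iii): Suppose there is no solution for $\bq_m\in\Gamma$, where $\bq_m\to\bq$. Define $E_m:\Sp\times(0,\infty)\to\R^n$ by
$$E_m(\bv,t)=\nabla\psi_m(\bv)+t\langle\bq_m\rangle_\bv+\Big(\psi_m(\bv)+\frac tm\bq_m^T\bv\Big)\bv.$$
By \eqref{polar}, a zero of $E_m$ with $\bv\in O_\sigma$ gives a solution $\rho\bv$, where $\rho^{m-1}=m/t$. For $\bv$ near $\bv_0=\pi_B(\bq)$, the maps $E_m$ converge locally uniformly to
$$E(\bv,t)=K\bc+t\bq-(K\gamma+t\bq^T\bv)\bv.$$
As $\bv_0$ lies strictly between $\bc$ and $\bq$, we have $K\bc+t_0\bq=\Lambda\bv_0$ for some $t_0,\Lambda>0$. The inner product with $\bv_0$ gives $\Lambda=K\gamma+t_0\bq^T\bv_0$, so $E(\bv_0,t_0)=\bzero$.

A tangent vector $(\dot\bv,\dot t)$ in the kernel of the derivative at this zero satisfies $\bq^T\dot\bv=0$ and $\Lambda\dot\bv=\dot t\langle\bq\rangle_{\bv_0}$. Since $\langle\bq\rangle_{\bv_0}\ne\bzero$, it vanishes. So the zero has local degree $\pm1$. Hence $E_m$ has a zero near $(\bv_0,t_0)$ for large $m$, a contradiction.
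\end{proof}

In odd order, if $\bu$ solves the equation in (iii), then so does $-\bu$. Caps therefore produce solutions on two opposite orthants at once. To obtain the ${\rm Q}$-property on just one of them, we join two caps to the main positive region by thin tubes. This removes the solutions for one vector $-\bp\in\inte O_{-\sigma}$, for which $\bzero$ is a solution on $O_{-\sigma}$ but not on $O_\sigma$.

We use a smoothed maximum. Fix a smooth even probability density $\theta$ on $\R^k$ with support in $[-1,1]^k$, and for $\eta>0$ put
$$M_\eta(a_1,\dots,a_k)=\int\max_j(a_j+\eta s_j)\,\theta(\bs)\,d\bs.$$
This function is smooth and differs from the maximum by at most $\eta$. Its partial derivatives are non-negative and sum to $1$, and the $j$-th one vanishes if $a_j<\max_ia_i-2\eta$. It equals $a_j$ if $a_j$ exceeds all the other arguments by more than $2\eta$.

\begin{lemma}\label{tube}
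Let $\lambda(\bv)=\be^T\bv$ and $\sigma\ne\pm\be$. Let $\bp\in\Sp\cap\inte O_\sigma$ satisfy $\lambda(\bp)<0$. There is a $C^1$ function $\varphi$ on $\Sp$, equal to $\lambda$ outside a compact subset of $\inte O_\sigma$, such that
\begin{enumerate}
\item[(i)] $\varphi(\bp)<0$, and $\nabla\varphi(\bv)\ne\kappa\langle\bp\rangle_\bv$ for every zero $\bv\in O_\sigma$ of $\varphi$ and every $\kappa\ge0$;
\item[(ii)] $\Sp\setminus\inte O_{-\sigma}$ is a union of two compact sets, each served by a cap contained in $\inte O_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The caps.} Since $n\ge3$ and $\sigma\ne\pm\be$, the function $\lambda$ has two distinct zeros $\bz_1,\bz_2$ in $\Sp\cap\inte O_\sigma$. The planes $N_j=\spa\{\bp,\bz_j\}$ meet only in $\R\bp$. Parametrize $N_j\cap\Sp$ by
$$\zeta_j(t)=(\cos t)\bp+(\sin t)\omega_j,$$
where $\omega_j$ is a unit vector orthogonal to $\bp$ and $\bz_j=\zeta_j(t_j)$ with $0<t_j<\pi/2$. The function $\lambda\circ\zeta_j$ is negative on $[0,t_j)$ and has positive derivative at $t_j$. Put
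$$\bc_j=\zeta_j(t_j/2),\qquad J_j=\zeta_j([t_j/2,t_j+\delta]),$$
with $\delta>0$ so small that $J_j\subset\inte O_\sigma$. Choose disjoint caps $B_j=\{h_j\ge0\}\subset\inte O_\sigma$ with centres $\bc_j$. Take them so small that $B_j$ misses $N_{3-j}$, and that $\lambda<0$ and $\omega_j^T\bv>0$ on $B_j$. Then $B_1\cup J_1$ and $B_2\cup J_2$ are disjoint.

Let $G_j=B_j\cup\zeta_j([t_j/2,t_j/2+\pi])$. If $\bq\notin G_j$, then $\pi_{B_j}(\bq)$ is defined and does not lie on $J_j$. Also $G_1\cap G_2=\{-\bp\}\subset\inte O_{-\sigma}$. Hence the compact sets
$$\Gamma_j=\{\bq\in\Sp\setminus\inte O_{-\sigma}:\dist(\bq,G_j)\ge\dist(\bq,G_{3-j})\}$$
cover $\Sp\setminus\inte O_{-\sigma}$, and $\Gamma_j$ misses $G_j$.

\emph{The tubes.} Let $\tau_j(\bv)=\varepsilon^2-\dist(\bv,\cone J_j)^2$. This function is $C^1$, because $\cone J_j$ is closed and convex. The sets $U_j=\{\bv\in\Sp:\tau_j(\bv)\ge0\}$ shrink to $J_j$ as $\varepsilon\to0$. For a given $j$, write $\bv=a\bp+b\omega_j+\xi$ with $\xi\perp N_j$, and define the tangent vectors
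$$X=\|\xi\|^2\omega_j-b\xi,\qquad Y=a\omega_j-b\bp.$$
Then $\bp^TX=0$ and $\bp^TY=-b$. Fix $\varepsilon>0$ so small that the following hold.
\begin{enumerate}
\item[(a)] $U_j\subset\inte O_\sigma$, $b>0$ on $U_j$, and $U_j$ misses $\pi_{B_j}(\Gamma_j)$. The sets $B_1\cup U_1$ and $B_2\cup U_2$ are disjoint.
\item[(b)] If $\tau_j(\bv)=0$, $h_j(\bv)\le0$ and $\lambda(\bv)\le0$, then $\tau_j=\varepsilon^2-\|\xi\|^2$ near $\bv$.
\item[(c)] If $\tau_j(\bv)=\lambda(\bv)=0$, then $\be^TY>0$.
\end{enumerate}
Property (b) holds for small $\varepsilon$ because $h_j>0$ at one end of $J_j$ and $\lambda>0$ at the other, so such points stay away from both ends. Property (c) holds because such points tend to $\bz_j$, where $Y=\zeta_j'(t_j)$.

Choose $K>0$ so large that $Kh_j$ and $K\tau_j$ are less than $\lambda-1$ on $\Sp\setminus\inte O_\sigma$. Put
$$\varphi_0=\max\{\lambda,Kh_1,Kh_2,K\tau_1,K\tau_2\}.$$
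Then $\varphi_0(\bp)<0$. Let $\bv\in O_\sigma$ be a zero of $\varphi_0$, and call those of the five functions that vanish at $\bv$ active. We claim that there is a tangent vector $\bd$ with $\bp^T\bd\le0$ along which every active function has positive derivative. Since $\lambda$ and $h_j$ have no common zero, there are three cases.

(C1): Only $\lambda$ is active. Take $\bd=\be$, which is tangent because $\lambda(\bv)=0$.

(C2): $\lambda$ is not active. By (a), the active functions are among $Kh_j$ and $K\tau_j$ for a single $j$, and $b>0$. If $\xi\ne\bzero$, take $\bd=X$. The derivative of $h_j$ along $X$ is $\|\xi\|^2\sin(t_j/2)>0$. If $K\tau_j$ is active, then by (b) the derivative of $\tau_j$ is $2b\|\xi\|^2>0$. If $\xi=\bzero$, then by (b) only $Kh_j$ is active. So $\bv$ is a boundary point of $B_j$ in $N_j\setminus J_j$, that is, $\bv=\zeta_j(t)$ with $0<t<t_j/2$. Take $\bd=Y$, along which $h_j$ has derivative $\sin(t_j/2-t)>0$.

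(C3): The active functions are $\lambda$ and one $K\tau_j$. By (b), $\tau_j$ has positive derivative along $X$ and zero derivative along $Y$. By (c), $\bd=X+CY$ works for large $C>0$. This proves the claim.

\emph{Smoothing.} Let $\varphi=M_\eta(\lambda,Kh_1,Kh_2,K\tau_1,K\tau_2)$. For small $\eta$, we have $\varphi(\bp)<0$, and $\varphi=\lambda$ outside a compact subset of $\inte O_\sigma$. On the compact set $\pi_{B_j}(\Gamma_j)$, the function $Kh_j$ vanishes and the other four are negative. So (ii) holds for small $\eta$.

Suppose that (i) fails for a sequence $\eta\to0$, at zeros $\bv_\eta$ with multipliers $\kappa_\eta$. Along a subsequence, $\bv_\eta$ tends to a zero $\bv\in O_\sigma$ of $\varphi_0$. The gradients tend to a convex combination of the gradients of the functions active at $\bv$. As $\bv\ne\pm\bp$, the $\kappa_\eta$ are bounded, and this combination equals $\kappa\langle\bp\rangle_\bv$ for some $\kappa\ge0$. Its inner product with $\bd$ is then both positive and non-positive, a contradiction.
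\end{proof}

We can now describe all the possible families.

\begin{theorem}\label{main}
Let $n\ge3$. There is an $m_0=m_0(n)$ such that the following hold for every $m\ge m_0$ and every $\cF\subseteq\{\pm1\}^n$.
\begin{enumerate}
\item[(i)] If $m$ is odd, then $\cF=\Q(\A)$ for some non-degenerate $\A\in{\rm S}(m,n)$ if and only if $\cF\ne\emptyset$.
\item[(ii)] If $m$ is even, then $\cF=\Q(\A)$ for some non-degenerate $\A\in{\rm S}(m,n)$ if and only if $\cF=-\cF$.
\end{enumerate}
The conditions on $\cF$ are necessary in every order.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{odd} in odd order, and from $\A^{-\sigma}=\A^\sigma$ in even order. There are finitely many families, so it suffices to realize each one for all large $m$ of the given parity.

(i): Reflecting the tensor multiplies all members of $\Q(\A)$ by a fixed sign vector. So we may assume that $\be\in\cF$. Let $\lambda(\bv)=\be^T\bv$. For each pair $\{\sigma,-\sigma\}$, we define $\varphi$ on $\Sp\cap O_\sigma$ as follows, and extend it to $\Sp\cap O_{-\sigma}$ as an odd function.

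(P1): Both members lie in $\cF$. Name them so that $\sigma\ne\be$. Choose disjoint caps $B_j=\{h_j\ge0\}\subset\inte O_\sigma$, $j=1,2$, with centres $\bc_j$, on which $\lambda<0$. Put $\varphi=M_\eta(\lambda,Kh_1,Kh_2)$, with $K$ large and then $\eta$ small. Near the boundary of the orthant, $\varphi=\lambda$. Near each of its zeros, $\varphi$ equals one of the three functions, and it equals $Kh_j$ near the boundary of $B_j$. The two sets $B_j\cup\{-\bc_j\}$ are disjoint. Hence $\Sp$ is a union of two compact sets served by $B_1$ and $B_2$.

(P2): Exactly one member lies in $\cF$, and the pair is not $\{\be,-\be\}$. Name the members so that $\sigma\notin\cF$. Choose $\bp\in\Sp\cap\inte O_\sigma$ with $\lambda(\bp)<0$, and take $\varphi$ from Lemma \ref{tube}.

(P3): In the remaining cases, put $\varphi=\lambda$.

As $\varphi=\lambda$ near all coordinate hyperplanes, $\varphi$ is an odd $C^1$ function on $\Sp$. Let $\A_m$ be the approximating tensors, with $m$ large and odd.

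We first check non-degeneracy. At a zero of $\varphi$ on a coordinate hyperplane, $\nabla\varphi=\be$. At every other zero, $\nabla\varphi\ne\bzero$; in case (P2) this is Lemma \ref{tube}(i) with $\kappa=0$. So $\A_m$ is non-degenerate by Lemma \ref{transfer}(i).

Next we show that $\cF\subseteq\Q(\A_m)$. In case (P1), Lemma \ref{transfer}(iii) gives, for every $\bq\in\Sp$, a vector $\bu\in O_\sigma$ with $\A_m(\pm\bu)^{m-1}+\bq=\bzero$. Hence $\pm\sigma\in\Q(\A_m)$. In case (P2), the same argument solves $\CP_{-\sigma}(\A_m,\bq)$ for $\bq\in\Sp\setminus\inte O_{-\sigma}$, and $\bzero$ solves it for the other $\bq$. In case (P3), the only possible member of $\cF$ is $\be$. Then $\psi_m>0$ on $\Sp\cap O_\be$, and Theorem \ref{cop} applies.

Finally, let $\sigma\notin\cF$, so that $\sigma\ne\be$. In case (P2) use the point $\bp$ already chosen. In case (P3) take any $\bp\in\Sp\cap\inte O_\sigma$ with $\lambda(\bp)<0$. We verify the hypothesis of Lemma \ref{transfer}(ii). Suppose that $\bv\in O_\sigma$ is a zero of $\varphi$, that $\kappa\ge0$, and that
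$$\bs=\nabla\varphi(\bv)-\kappa\langle\bp\rangle_\bv\in O_\sigma.$$
Since $\bs^T\bv=0$, we have $s_i=0$ whenever $v_i\ne0$. In case (P2) with $\bv\in\inte O_\sigma$, this gives $\bs=\bzero$, contrary to Lemma \ref{tube}(i). Otherwise $\varphi=\lambda$ near $\bv$. Then $\bs=\be-\kappa\bp+\kappa(\bp^T\bv)\bv$ and
$$\be^T\bs=n-\kappa\lambda(\bp)\ge n.$$
But each $s_i$ equals $0$ or $1-\kappa p_i$. So $s_i\le1$ when $\sigma_i=1$, while $s_i\le0$ when $\sigma_i=-1$ because $\bs\in O_\sigma$. This gives $\be^T\bs\le n-1$, a contradiction. Thus $\sigma\notin\Q(\A_m)$, and $\Q(\A_m)=\cF$.

(ii): Replace $\lambda$ by the constant $-1$. Carry out (P1) for each pair in $\cF$, extending $\varphi$ as an even function, and put $\varphi=-1$ on the other orthants. Let $m$ be large and even. By Lemma \ref{transfer}(i), $\A_m$ is non-degenerate. Lemma \ref{transfer}(iii) and $\Q(\A_m)=-\Q(\A_m)$ give $\cF\subseteq\Q(\A_m)$. For $\sigma\notin\cF$, the function $\varphi$ has no zero in $O_\sigma$, so Lemma \ref{transfer}(ii) gives $\sigma\notin\Q(\A_m)$.
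\end{proof}

\section{Conclusion}
A generic rank one symmetric tensor becomes a ${\rm Q}$-tensor after a change of signs because it becomes positive. We have shown that, in odd order, this conclusion survives without positivity: it holds for every number of generic generators, and for all non-degenerate tensors, symmetric or not. For non-degenerate symmetric tensors of dimension at least three and large odd order, the existence of one ${\rm Q}$-orthant is the only restriction on the family of ${\rm Q}$-orthants.

Our proof gives no explicit bound on $m_0(n)$, and we do not know which families occur in a fixed order such as $m=3$. The parity argument also does not identify a ${\rm Q}$-orthant, and the complexity of finding one remains to be determined.

\end{document}
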